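\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Testing for unit roots with any number of sample autocovariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
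\maketitle

\begin{abstract}
The unit-root test of Chang, Cheng and Yao compares the sums of squared sample autocovariances, up to lag $K_0$, from the two halves of a series of length $n$. Its normal approximation was proved for $K_0=o(n^\xi)$ with some $\xi\le1/12$, under $2s>4$ moments and strong mixing with exponent above $2s(s-1)/(s-2)^2$. We prove asymptotic normality for every $K_0$, up to the largest available lag, and for every mixing exponent above $s/(s-2)$. The result is false at that exponent. The original variance is correct for all $K_0=o(n)$, and this range cannot be enlarged. Beyond it the linear part of the statistic changes and an independent quartic part appears; we compute both. A block estimator of the new variance is consistent under the same conditions, which gives a test with the correct asymptotic size for any number of lags.
\end{abstract}

\section{Introduction}

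How a time series should be modelled and forecast depends on whether it is stationary or has a unit root. The tests of \citet{DF} and \citet{PP} take the unit root as the null hypothesis, while that of \citet{KPSS} takes stationarity. \citet{CCY} introduced a nonparametric test of the second kind. It sums the squared sample autocovariances at lags $0,\ldots,K_0$ over the second half of the sample, and uses the same sum over the first half to set the critical value.

Their main theorem is a normal approximation for the difference of the two sums. It assumes $2s$ moments for some $s\in(2,3]$, mixing coefficients $\alpha(\tau)=O(\tau^{-\beta})$ with $\beta>2s(s-1)/(s-2)^2$, and $K_0=o(n^\xi)$, where $\xi$ depends on $(s,\beta)$ and never exceeds $1/12$. The consistency of their variance estimator requires more than eight moments and a range of lags smaller than $n^{1/13}$.

Sums of many squared autocovariances have also been studied for portmanteau tests; see \citet{Hong} and \citet{Shao} for white noise. For correlated series the closest results that we know are those of \citet{XW}, who treat strictly stationary functions of independent innovations. Their Theorem~6 gives a normal limit for the sum of squares with four moments and $o(n^{1/2})$ lags. Their Theorem~4 treats the squared estimation errors with $O(n^b)$ lags, $b<1$, under eight moments and a strong summability condition on the physical dependence measure. Limit theorems with all lags are known for special processes. \citet{DC} considered integrals of the squared periodogram of Gaussian series. For independent random signs, \citet{Jed} gave the exact variance and \citet{KR} showed that the standardized moments tend to normal ones; see \citet{CFZ} for a functional limit theorem in that setting.

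In this paper we remove the restriction on $K_0$ and weaken the mixing condition to $\beta>s/(s-2)$. With six moments, for example, $\beta>12$ becomes $\beta>3$. The new condition is the classical one of \citet{Ibr} applied to the sample variance, so on this scale the use of all lags needs no stronger assumption than the use of lag zero. As in \citet{CCY}, only the first two moments are assumed to be stationary. We show that the exponent $s/(s-2)$ is sharp, that $K_0=o(n)$ is the exact range of the original approximation, and that the variance can be estimated with no further assumption.

The main difficulty is that the statistic has degree four in the data, so it need not have a finite variance. We bound its terms in probability by repeated use of one inequality for sums with random coefficients, applied both forwards and backwards in time. The inequality rests on truncation and blocking, as do the Fuk--Nagaev inequalities for mixing sequences \citep{Rio}, and on the martingale bound of \citet{Fre}. We then replace the data by Gaussian variables and use the fourth moment theorem. For independent variables this last strategy is due to \citet{NPR}, building on \citet{Rot} and \citet{MOO}. All proofs are in the supplementary material, which follows \S\ref{sec:num}.

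\section{Main results}

\subsection{A normal approximation for all lags}

We observe $Y_1,\ldots,Y_n$. The null hypothesis $H_0$ is that $\{Y_t\}$ is $I(0)$: neither $\mu=E(Y_t)$ nor $\gamma(k)=\cov(Y_t,Y_{t+k})$ depends on $t$, and $\Gamma=\sum_{k\in\mathbb Z}|\gamma(k)|<\infty$. Let $N=\lfloor n/2\rfloor$, $\cJ_1=\{1,\ldots,N\}$, $\cJ_2=\{N+1,\ldots,2N\}$ and $\bar Y=n^{-1}\sum_{t=1}^nY_t$. For $i=1,2$ put
\[
\hat\gamma_i(k)=\frac1N\sum_{t:\,t,t+k\in\cJ_i}(Y_t-\bar Y)(Y_{t+k}-\bar Y).
\]
Throughout, $K_0=K_0(n)$ is an arbitrary nonrandom sequence of integers with $0\le K_0\le N-1$, and $r=K_0/N$. The test statistic and its centred version are
\[
T_n=\sum_{k=0}^{K_0}\hat\gamma_2(k)^2,\qquad D_n=T_n-\sum_{k=0}^{K_0}\hat\gamma_1(k)^2 .
\]
Write $X_t=Y_t-\mu$ and $U_{t,k}=X_tX_{t+k}-\gamma(k)$. \citet{CCY} standardize $D_n$ by $B_n/(2N)$, where $B_n$, denoted there by $B_{2N-K_0}$, is given by
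\[
B_n^2=\var\bigg\{4\sum_{k=0}^{K_0}\gamma(k)\sum_{t=1}^{2N-K_0}\mathrm{sgn}(t+k-N-1/2)\,U_{t,k}\bigg\}.
\]

We now define a variance that is valid for every $r$. Let $\nu_0=1$, $\nu_a=2$ for $a\ge1$, and $g_r(x)=\min(x,r)+\min(1-x,r)$. For $t\in\cJ_i$ put
\[
\omega_{t,a}=(-1)^i\{2I(a\le K_0)+\nu_a\,g_r(t/N-i+1)\},
\]
so that $|\omega_{t,a}|\le4$. Let
\begin{gather*}
\cL_n=N^{-1/2}\sum_{a=0}^{N-1}\gamma(a)\sum_{t=1}^{2N-a}\omega_{t,a}U_{t,a},\qquad
\Lambda=\sum_{j\in\mathbb Z}\bigg\{\sum_{k\in\mathbb Z}\gamma(k)\gamma(j-k)\bigg\}^2,\\
\psi(r)=\tfrac23\{2-3(1-r)^3+(1-2r)_+^3\},
\end{gather*}
where $x_+=\max(x,0)$, and define
\begin{equation}\label{eq:V}
V_n=\var(\cL_n)+2\psi(r)\Lambda .
\end{equation}
Let $\cF_u^v=\sigma(Y_t:u\le t\le v)$, and let $\alpha(\tau)$ be the supremum of $|\pr(AB)-\pr(A)\pr(B)|$ over $t\ge1$, $A\in\cF_1^t$ and $B\in\cF_{t+\tau}^\infty$. We impose three conditions under $H_0$.

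\begin{condition}\label{c1}
There are constants $s>2$ and $c_1$ such that $\sup_tE(|Y_t|^{2s})\le c_1$.
\end{condition}

\begin{condition}\label{c2}
There are constants $\beta>s/(s-2)$ and $c_2$ such that $\alpha(\tau)\le c_2\tau^{-\beta}$ for all $\tau\ge1$.
\end{condition}

\begin{condition}\label{c3}
We have $\gamma(0)>0$, and $B_n^2+K_0\ge c_3N$ for some $c_3>0$ and all large $n$.
\end{condition}

Each is implied by the condition with the same number in \citet{CCY}. Condition~\ref{c3} excludes a degenerate limit, and reduces to $\gamma(0)>0$ when $K_0$ is proportional to $n$.

\begin{theorem}\label{th1}
Let $H_0$ and Conditions {\rm\ref{c1}--\ref{c3}} hold, with $0\le K_0\le N-1$. Then $V_n$ is bounded away from zero and infinity for large $n$, and as $n\to\infty$,
\begin{equation}\label{eq:clt}
\sup_{x\in\mathbb R}\big|\pr\big(N^{1/2}D_n\le xV_n^{1/2}\big)-\Phi(x)\big|\to0 .
\end{equation}
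If $K_0=o(n)$, then also
\begin{equation}\label{eq:old}
\sup_{u\in\mathbb R}\bigg|\pr(n^{1/2}D_n>u)-1+\Phi\bigg(\frac{2Nu}{B_nn^{1/2}}\bigg)\bigg|\to0 .
\end{equation}
\end{theorem}

Restricted to $u>0$, \eqref{eq:old} is the conclusion of Theorem~1 of \citet{CCY}. Since the sequence $K_0$ is arbitrary, \eqref{eq:clt} is uniform over all $K_0$ that satisfy Condition~\ref{c3} with a given $c_3$.

The two new terms in \eqref{eq:V} arise as follows. A squared sample autocovariance at a remote lag has mean of order $N^{-1}\sum_k\gamma(k)^2$. These means cancel between the two halves. Their empirical counterparts do not, and when the number of lags is of order $N$ they add the term $\nu_ag_r$ to the weights. Products of four mutually distant observations then also contribute, and give an independent normal component with variance $2\psi(r)\Lambda$.

\subsection{Sharpness of the conditions}

The range $K_0=o(n)$ in \eqref{eq:old} cannot be enlarged, even for independent data.

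\begin{proposition}\label{p1}
Let the $Y_t$ be independent and identically distributed and satisfy Condition {\rm\ref{c1}}, with $\gamma(0)=1$ and $v=\var(X_t^2)>0$. If $K_0/N\to r_0$, then
\[
V_n\to2v\int_0^1\{2+g_{r_0}(x)\}^2\dd x+2\psi(r_0),\qquad \frac{B_n^2}{4N}\to4v(2-r_0).
\]
For such data, \eqref{eq:old} holds if and only if $K_0=o(n)$.
\end{proposition}

Nor can equality be allowed in Condition~\ref{c2}.

\begin{proposition}\label{p2}
Let $s>2$ and $K_0=0$. There is an $I(0)$ process that satisfies Conditions {\rm\ref{c1}} and {\rm\ref{c3}} and has $\alpha(\tau)\le\tau^{-s/(s-2)}$ for all $\tau\ge1$, for which \eqref{eq:clt} and \eqref{eq:old} both fail.
\end{proposition}

In both propositions the failure occurs already for $u>0$. That such mixing rates are critical for partial sums is well known; see \citet{DMR}. Our example is elementary because $H_0$ does not require strict stationarity. We do not know whether Theorem~\ref{th1} holds under the finer quantile condition of that paper, applied to $X_t^2$.

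\subsection{Estimation of $V_n$}

Let $\hat\gamma(k)=n^{-1}\sum_{t=1}^{n-k}(Y_t-\bar Y)(Y_{t+k}-\bar Y)$. Choose an integer $m$, and cut $\{1,\ldots,2N\}$ into consecutive intervals $E_1,E_2,\ldots$ of length $m$, the last possibly shorter. Put
\[
\hat L_j=\sum_{a=0}^{m-1}\hat\gamma(a)\sum_{t:\,t,t+a\in E_j}\omega_{t,a}\{(Y_t-\bar Y)(Y_{t+a}-\bar Y)-\hat\gamma(a)\}.
\]
Let $\hat\Lambda$ be $\Lambda$ with $\gamma(k)$ replaced by $\hat\gamma(|k|)I(|k|<m)$. Using nonoverlapping blocks as in \citet{Car}, we define
\begin{equation}\label{eq:Vhat}
\hat V_n=N^{-1}\sum_j\hat L_j^2+2\psi(r)\hat\Lambda .
\end{equation}

\begin{theorem}\label{th2}
Let $H_0$ and Conditions {\rm\ref{c1}} and {\rm\ref{c2}} hold, with $0\le K_0\le N-1$. If $m\to\infty$ and $m=o(n^{1/2})$, then $\hat V_n-V_n\to0$ in probability.
\end{theorem}

The estimator is nonnegative, and the admissible values of $m$ do not depend on $K_0$, $s$ or $\beta$. One may always take $m=\lceil n^{1/3}\rceil$.

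\subsection{Implementation of the test}

We keep the truncation by which \citet{CCY} obtain power one. Let $\hat\gamma_x(k)$ be the sample autocovariances of $Y_t-Y_{t-1}$, fix $C_*>0$, and put $\kappa_n=0.1\log N$. The test at level $\phi\in(0,1)$ has three steps.

\medskip
\noindent{\it Step} 1. Compute $T_n$, $D_n$ and $\hat V_n$.

\noindent{\it Step} 2. Determine whether the following event occurs:
\[
\cT=\bigg\{\frac{\hat\gamma(0)+\hat\gamma(1)}{\hat\gamma_x(0)+\hat\gamma_x(1)}<C_*N^{3/5}\bigg\}.
\]

\noindent{\it Step} 3. On $\cT$, reject $H_0$ if $N^{1/2}D_n>\Phi^{-1}(1-\phi)\hat V_n^{1/2}$. On $\cT^c$, reject $H_0$ if $T_n>\kappa_n$.

\begin{theorem}\label{th3}
Let $0\le K_0\le N-1$, $m\to\infty$ and $m=o(n^{1/2})$. The rejection probability tends to {\rm(i)} $\phi$, under $H_0$ and Conditions {\rm\ref{c1}--\ref{c3}}, and {\rm(ii)} one, under any alternative for which $\pr(\cT^c)\to1$ and $\pr\{\hat\gamma_2(0)^2>\kappa_n\}\to1$.
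\end{theorem}

Only part (i) is new. The two requirements in (ii) do not involve $K_0$. They are the ones from which \citet[\S\S2.1--2.2]{CCY} derive power one against integrated linear processes.

\section{Numerical illustration}\label{sec:num}

For standard Gaussian white noise, Proposition~\ref{p1} applies with $v=2$. The limit of $V_n$ is $16+36r_0+4r_0^2-20r_0^3$ for $r_0\le1/2$ and $116/3$ for $r_0=1$, while $B_n^2/(4N)\to16-8r_0$. Table~\ref{tab} shows the limiting size of the nominal $5\%$ test under each standardization. The entries are computed from these formulae and are not simulation results.

\begin{table}[h]
\centering
\caption{Limiting size of the nominal $5\%$ test for Gaussian white noise.}\label{tab}
\medskip
\begin{tabular}{lccccc}
$r_0$ & 0 & 0.1 & 0.25 & 0.5 & 1\\\hline
Limit of $4NV_n/B_n^2$ & 1 & 1.29 & 1.78 & 2.71 & 4.83\\
Size (\%) using $B_n$ & 5.0 & 7.4 & 10.9 & 15.9 & 22.7\\
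Size (\%) using $V_n$ or $\hat V_n$ & 5.0 & 5.0 & 5.0 & 5.0 & 5.0
\end{tabular}
\end{table}

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Notation and second moments}

Except in the proof of Proposition~\ref{p2} and in Theorem~\ref{th3}(ii), we assume $H_0$ and Conditions \ref{c1} and \ref{c2}. Constants $C$ do not depend on $n$ or $K_0$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of an array. Time indices lie in $\{1,\ldots,2N\}$ unless another range is shown.

The inequality of \citet{Dav} states that if $\xi$ is $\cF_1^t$-measurable, $\eta$ is $\cF_{t+\tau}^\infty$-measurable and $1/p+1/p'<1$, then $|\cov(\xi,\eta)|\le12\alpha(\tau)^{1-1/p-1/p'}\|\xi\|_{p'}\|\eta\|_p$. Taking $\xi$ to be a sign gives
\begin{equation}\label{eq:cond}
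E|E(\eta\mid\cF)-E(\eta)|\le12\alpha(\tau)^{1-1/p}\|\eta\|_p\qquad(\cF\subset\cF_1^t,\ p>1).
\end{equation}
Let $\theta(x)=(1+x)^{-\beta(s-2)/s}$, which is summable over the nonnegative integers. If $\xi$ and $\eta$ above are products of the $X_t$, with at most four factors in total, then
\begin{equation}\label{eq:cov}
|\cov(\xi,\eta)|\le C\theta(\tau)\qquad(\tau\ge0).
\end{equation}
In particular $|\gamma(k)|\le C\theta(k)$.

\begin{lemma}\label{l1}
For all $a\ge0$ and nonrandom complex $c_t$, $\|\sum_tc_tU_{t,a}\|_2\le C|c|_2$, where $C$ does not depend on $a$.
\end{lemma}

\begin{proof}
It suffices to bound $\sum_{b\ge0}\sup_t|\cov(U_{t,a},U_{t+b,a})|$ uniformly in $a$. If $b\ge2a$, the covariance is at most $C\theta(b/2)$ in modulus by \eqref{eq:cov}. Suppose $b<2a$. The successive gaps between the four times are $\min(a,b)$, $|a-b|$ and $\min(a,b)$. Apply \eqref{eq:cov} at the first gap if $b\ge a/2$, and at the middle gap otherwise. In both cases
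\[
|\cov(U_{t,a},U_{t+b,a})|\le\gamma(a)^2+\gamma(b)^2+C\theta(a/2).
\]
The sum of the right side over $b<2a$ is bounded.
\end{proof}

For disjoint intervals $E_1,\ldots,E_J$ define
\begin{equation}\label{eq:Lj}
L_j=\sum_{a=0}^{N-1}\gamma(a)\sum_{t:\,t,t+a\in E_j}\omega_{t,a}U_{t,a}.
\end{equation}
By Lemma~\ref{l1} and Minkowski's inequality,
\begin{equation}\label{eq:Lmom}
\|\cL_n\|_2\le C,\qquad E(L_j^2)\le C|E_j|,\qquad\|L_j\|_s\le C|E_j| .
\end{equation}

\begin{lemma}\label{l2}
If $J=o(N)$ and the $E_j$ cover all but $o(N)$ points of $\{1,\ldots,2N\}$, then $\|\cL_n-N^{-1/2}\sum_jL_j\|_2\to0$ and $N^{-1}\sum_jE(L_j^2)-\var(\cL_n)\to0$.
\end{lemma}

\begin{proof}
For fixed $a$, only $o(N)$ pairs $(t,t+a)$ fail to lie in a single $E_j$. Lemma~\ref{l1} and dominated convergence in $a$ give the first claim. For the second, dropping the lags $a>A$ changes each of $\|N^{-1/2}\sum_jL_j\|_2$ and $\{N^{-1}\sum_jE(L_j^2)\}^{1/2}$ by at most $C\sum_{a>A}|\gamma(a)|$. For $a,a'\le A$ we have $|\cov(U_{t,a},U_{t+b,a'})|\le C_A\theta(b)$, and at most $\min(2N,Jb)$ pairs $(t,t+b)$ lie in different intervals. So after these lags are dropped, the covariances between different $L_j$ add up to at most $C_A\sum_b\min(2N,Jb)\theta(b)=o(N)$. Let $n\to\infty$ and then $A\to\infty$.
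\end{proof}

\subsection{Sums with random coefficients}

Let $\chi=(s-2)/(2s-2)$, and for $\delta>0$ put
\[
M=N^{1/(4s-4)+\delta},\quad q=\lceil N^{\chi-4\delta}\rceil,\quad\ell=\lceil N^{\chi-3\delta}\rceil,\quad\rho=N^{1/2-\delta}/M .
\]
Condition~\ref{c2} says that $\beta\chi>2s/(4s-4)$. We may therefore fix $\delta$ so small that $\beta(\chi-4\delta)\ge2s\{1/(4s-4)+\delta\}$. For large $N$ we then have $\ell\ge2q$ and
\begin{equation}\label{eq:par}
\alpha(q)\le CM^{-2s},\quad M^{2-2s}\le N^{-1/2-\delta},\quad\ell M^2\le2N^{1/2-\delta},\quad q/\ell\le2N^{-\delta}.
\end{equation}
These bounds and the definition of $\ell$ give
\begin{equation}\label{eq:par2}
N^{1/2}\alpha(q)^{1-1/s}+\ell\,\alpha(q)^{1-2/s}+N^{1-s/2}\ell^{s-1}\le CN^{-\delta}.
\end{equation}
Let $X_t'=X_tI(|X_t|\le M)$ and $X_t''=X_t-X_t'$. Then $E|X_t''|^k\le CM^{k-2s}$ for $k=1,2$, so
\begin{equation}\label{eq:tail}
\sum_t(X_t'')^2=O_p(N^{1/2-\delta}).
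\end{equation}

Call a real random sequence $c=(c_t)$ \emph{forward} if each $c_t$ is $\cF_1^{t-\ell}$-measurable, and \emph{backward} if each $c_t$ is $\cF_{t+\ell}^{2N}$-measurable. An empty range of times gives the trivial $\sigma$-field. A \emph{polynomial family} is a family with a nonrandom index set of size $O(N^A)$ for some fixed $A$. Below, $R=R_N>0$ is nonrandom.

\begin{lemma}\label{l3}
Consider a polynomial family of sequences, all forward or all backward. If $\max_c(|c|_2+\rho|c|_\infty)=O_p(R)$, then $\max_c|\sum_tc_tX_t|=O_p(R\log N)$.
\end{lemma}

\begin{proof}
The assumptions on $X_1,\ldots,X_{2N}$ are invariant under reversal of time, so we treat the forward case. Let $\mathcal I_j=\{t:(j-1)q<t\le jq\}$ and $\cG_j=\cF_1^{jq}$. For $t\in\mathcal I_j$ the coefficient $c_t$ is $\cG_{j-2}$-measurable. For $t,t'\in\mathcal I_j$ put
\[
\xi_t=X_t'-E(X_t'\mid\cG_{j-2}),\qquad\Delta_{tt'}=E(X_t'X_{t'}'\mid\cG_{j-2})-\gamma(t-t').
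\]
Since $|X_t'X_{t'}'-X_tX_{t'}|\le(X_t'')^2+(X_{t'}'')^2$, \eqref{eq:cond} and \eqref{eq:par} give
\[
E|X_t-\xi_t|\le2E|X_t''|+CM\alpha(q)\le CM^{1-2s},\qquad E|\Delta_{tt'}|\le CM^{2-2s}.
\]
Also $NM^{1-2s}\le\rho$ and $NqM^{2-2s}\le2\rho^2$. Hence, given $\epsilon>0$, there is a constant $H\ge1$ such that for large $N$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:good}
\sum_t|X_t-\xi_t|\le H\rho,\qquad\sum_j\sum_{t,t'\in\mathcal I_j}|\Delta_{tt'}|\le H\rho^2,\qquad\max_c(|c|_2+\rho|c|_\infty)\le HR .
\end{equation}
This single event serves for the whole family. On it, $|\sum_tc_t(X_t-\xi_t)|\le H^2R$ for every $c$.

Replace $c_t$ by zero whenever $\rho|c_t|>HR$. This preserves measurability and changes nothing on \eqref{eq:good}. The variables $d_j=\sum_{t\in\mathcal I_j}c_t\xi_t$, for $j$ of a given parity, are martingale differences with respect to the corresponding $\cG_j$. They satisfy $|d_j|\le2qMHR/\rho\le4HR$. On \eqref{eq:good},
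\[
\sum_jE(d_j^2\mid\cG_{j-2})\le\sum_j\sum_{t,t'\in\mathcal I_j}c_tc_{t'}\{\gamma(t-t')+\Delta_{tt'}\}\le(\Gamma+H)H^2R^2 .
\]
By \citet{Fre}, for martingale differences bounded by $b$, the probability that their sum exceeds $x$ in modulus while their conditional variances add up to at most $v$ is at most $2\exp\{-x^2/(2v+2bx)\}$. Take $x=H'R\log N$, with $H'$ large in terms of $H$, $\Gamma$ and $A$. The sum of these bounds over the family and the two parities tends to zero.
\end{proof}

\begin{lemma}\label{l4}
Consider a polynomial family of sums $\sum_{t\in T}w_tX_tX_{t^*}$, where $T$, $w_t$ and $t^*$ are nonrandom, $|w_t|\le C$, and $t\mapsto t^*$ is injective on $T$ with $t^*\le t-\ell$. The largest modulus of these sums is $O_p(N^{1/2}\log N)$. It is $O_p(N^{1/2-\delta/4}\log N)$ if $|T|\le CN^{1-\delta}$ throughout the family.
\end{lemma}

\begin{proof}
The sequence $c_t=w_tX'_{t^*}I(t\in T)$ is forward. It satisfies $\rho|c|_\infty\le CN^{1/2-\delta}$ and $|c|_2\le C(|T|\sum_tX_t^4)^{1/4}$, where $\sum_tX_t^4=O_p(N)$. Apply Lemma~\ref{l3}. The remainder is covered by \eqref{eq:tail}, because $|X_tX''_{t^*}|\le(X_t'')^2+(X''_{t^*})^2$.
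\end{proof}

\begin{lemma}\label{l5}
For $u-v>2\ell$ let $W_{vu}$ be $\cF_{v+\ell}^{u-\ell}$-measurable, and let $W_{vu}=0$ otherwise. If $\max_{v,u}|W_{vu}|=O_p(R)$, then
\[
\max_u\Big|\sum_vX_vW_{vu}\Big|=O_p(N^{1/2}R\log N),\qquad\sum_{v,u}X_vW_{vu}X_u=O_p(NR\log^2N).
\]
The second bound gains a factor $N^{-\delta/2}$ if $v$, or $u$, is restricted to a nonrandom set of size $O(N^{1-\delta})$.
\end{lemma}

\begin{proof}
For each $u$ the sequence $v\mapsto W_{vu}$ is backward. The sequence $u\mapsto\sum_vX_vW_{vu}$ is forward. Apply Lemma~\ref{l3} to these in turn. A sequence with $k$ nonzero entries has $|c|_2+\rho|c|_\infty\le(k^{1/2}+N^{1/2-\delta})|c|_\infty$, which gives all the claims.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

We twice use the bound for the Dirichlet kernel: $\int_{-\pi}^\pi|\sum_{k\in T}e^{\ii k\lambda}|\dd\lambda\le C\log N$ for any interval $T$ of at most $2N$ integers.

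\medskip\noindent{\it Step {\rm1}: removing the sample mean.}
Let $\tilde\gamma_i(k)$ be $\hat\gamma_i(k)$ with $\mu$ in place of $\bar Y$. Fix $i$, and put
\[
d(\lambda)=\sum_{t\in\cJ_i}X_te^{\ii t\lambda},\qquad\hat d(\lambda)=d(\lambda)-\bar X\sum_{t\in\cJ_i}e^{\ii t\lambda},
\]
where $\bar X=\bar Y-\mu=O_p(N^{-1/2})$. Apply Lemma~\ref{l3} to the real and imaginary parts of $d$ on a grid of mesh $N^{-2}$. As $|d'(\lambda)|\le2N\sum_t|X_t|=O_p(N^2)$, both $\sup|d|$ and $\sup|\hat d|$ are $O_p(N^{1/2}\log N)$. Thus $P=|d|^2/N$ and $\hat P=|\hat d|^2/N$ satisfy
\[
\sup(\hat P+P)=O_p(\log^2N),\qquad\int_{-\pi}^\pi|\hat P-P|\dd\lambda=O_p(N^{-1}\log^2N).
\]
Their Fourier coefficients are $\tilde\gamma_i(k)$ and $\hat\gamma_i(k)$. Therefore
\begin{align*}
\sum_{k=0}^{K_0}\{\hat\gamma_i(k)^2-\tilde\gamma_i(k)^2\}
&=\frac1{4\pi^2}\iint(\hat P-P)(\lambda)\,(\hat P+P)(\lambda')\sum_{k=0}^{K_0}e^{\ii k(\lambda-\lambda')}\dd\lambda\dd\lambda'\\
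&=O_p(N^{-1}\log^5N).
\end{align*}
We may thus replace $\hat\gamma_i$ by $\tilde\gamma_i$ in $N^{1/2}D_n$.

\medskip\noindent{\it Step {\rm2}: the linear part.}
Expanding the squares and ordering the four times gives
\begin{equation}\label{eq:exp}
N^2\sum_{k=0}^{K_0}\tilde\gamma_i(k)^2=\sum_{0\le a\le b<N}w(a,b)\sum_{t:\,t,t+a+b\in\cJ_i}X_tX_{t+a}X_{t+b}X_{t+a+b},
\end{equation}
where $w(a,a)=\nu_aI(a\le K_0)$, and $w(a,b)=2I(a\le K_0)+\nu_aI(b\le K_0)$ for $a<b$. In the terms with $a\le\ell$, write the product as $\{\gamma(a)+U_{t,a}\}\{\gamma(a)+U_{t+b,a}\}$. The nonrandom part is the same for $i=1$ and $i=2$, and cancels in $D_n$.

For given $a$, the part that is quadratic in $U$ equals
\[
\frac1{2\pi}\int_{-\pi}^\pi\bigg\{\sum_{b=a}^{N-1}w(a,b)e^{\ii b\lambda}\bigg\}\bigg|\sum_{t:\,t,t+a\in\cJ_i}U_{t,a}e^{\ii t\lambda}\bigg|^2\dd\lambda .
\]
The bounded function $b\mapsto w(a,b)$ is constant on each of at most three intervals. By Lemma~\ref{l1}, the expected modulus of the integral is at most $CN\log N$. The sum over $a\le\ell$ is $O_p(\ell N\log N)=o_p(N^{3/2})$.

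Finally, if $t,t+a\in\cJ_i$ and $t'=t-(i-1)N$, the coefficient of $\gamma(a)U_{t,a}$ is
\[
\sum_{b=a}^{N-t'-a}w(a,b)+\sum_{b=a}^{t'-1}w(a,b)=N|\omega_{t,a}|+O(a+1).
\]
Take the difference between the halves and multiply by $N^{-3/2}$. The result differs from $\cL_n$ through the errors $O(a+1)$, the terms with $t\le N<t+a$, and the lags $a>\ell$. By Lemma~\ref{l1} the difference has $L^2$ norm at most $C\{\ell/N+(\ell/N)^{1/2}+\sum_{a>\ell}|\gamma(a)|\}\to0$. Hence
\begin{equation}\label{eq:dec}
N^{1/2}D_n=\cL_n+N^{-3/2}\sum_\bt f(\bt)X_{t_1}X_{t_2}X_{t_3}X_{t_4}+o_p(1).
\end{equation}
Here $f(\bt)=(-1)^iw(a,b)$ if $\bt=(t,t+a,t+b,t+a+b)\in\cJ_i^4$ with $\ell<a\le b$, and $f(\bt)=0$ otherwise. On the support of $f$ we have $t_1+t_4=t_2+t_3$.

\medskip\noindent{\it Step {\rm3}: separating the four times.}
Cut $\{1,\ldots,2N\}$ into intervals of lengths $\ell$ and $q$ alternately, the last possibly shorter. Call the long ones blocks, $E_1,\ldots,E_J$, and let $\cS$ be the union of the short ones. Then $J\le CN/\ell$ and $|\cS|\le CN^{1-\delta}$.

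The sum in \eqref{eq:dec} over any nonrandom set of quadruples has the form in Lemma~\ref{l5}, with $(v,u)=(t_1,t_4)$ and $W_{vu}=\sum f(v,t_2,t_3,u)X_{t_2}X_{t_3}$. We delete three sets of quadruples in succession.
\begin{itemize}
\item[(a)] Those with $t_3-t_2\le\ell$. Both middle times are within $\ell/2$ of $(u+v)/2$, and each determines the other. So $\max|W_{vu}|\le C\{\ell M^2+\sum_t(X_t'')^2\}=O_p(N^{1/2-\delta})$.
\item[(b)] Of the rest, those with $t_2\in\cS$ or $t_3\in\cS$. Lemma~\ref{l4}, with $t=t_3$ and $t^*=u+v-t$, gives $\max|W_{vu}|=O_p(N^{1/2-\delta/4}\log N)$.
\item[(c)] Of the rest, those with $t_1\in\cS$, and then those with $t_4\in\cS$. Lemma~\ref{l4} gives $\max|W_{vu}|=O_p(N^{1/2}\log N)$, and the last assertion of Lemma~\ref{l5} applies.
\end{itemize}
By Lemma~\ref{l5}, the deleted terms total $O_p(N^{3/2-\delta/4}\log^3N)$. Let $f^\circ$ be $f$ restricted to the remaining quadruples. Their times lie in four different blocks and are more than $\ell$ apart. Put $Q(x)=\sum_\bt f^\circ(\bt)x_{t_1}x_{t_2}x_{t_3}x_{t_4}$. By Lemma~\ref{l2},
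\begin{equation}\label{eq:red}
N^{1/2}D_n=N^{-1/2}\sum_{j=1}^JL_j+N^{-3/2}Q(X)+o_p(1).
\end{equation}

\medskip\noindent{\it Step {\rm4}: Gaussian replacement.}
For $j=1,\ldots,J$ let $\{(Z_t)_{t\in E_j},\zeta_j\}$ be a centred Gaussian vector with the covariance matrix of $\{(X_t)_{t\in E_j},L_j\}$. Take these vectors independent of each other and of $X$. The covariance matrix $\Sigma$ of $Z$ has entries $\gamma(t-t')$ within a block and zero elsewhere, so its operator norm is at most $\Gamma$. If a nonrandom array $G$ is supported on increasing $k$-tuples with entries in different blocks, then
\begin{equation}\label{eq:gauss}
E\bigg[\Big\{\sum_\bt G(\bt)Z_{t_1}\cdots Z_{t_k}\Big\}^2\bigg]=\sum_{\bt,\bt'}G(\bt)G(\bt')\prod_{i=1}^k\Sigma_{t_it_i'}\le\Gamma^k|G|_2^2 .
\end{equation}
Let $x^{(j)}$ equal $X$ on $E_1,\ldots,E_j$ and $Z$ on the later blocks, and put
\[
\Psi_j=N^{-1/2}\Big(\sum_{i\le j}L_i+\sum_{i>j}\zeta_i\Big)+N^{-3/2}Q(x^{(j)}).
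\]
By \eqref{eq:red}, $N^{1/2}D_n=\Psi_J+o_p(1)$. We show that for each real $y$,
\begin{equation}\label{eq:lind}
E(e^{\ii y\Psi_J})-E(e^{\ii y\Psi_0})\to0 .
\end{equation}

The form $Q$ is affine in the coordinates of any one block. Hence $\Psi_j=\Xi_j+\eta_j$ and $\Psi_{j-1}=\Xi_j+\tilde\eta_j$, with
\[
\eta_j=N^{-1/2}\Big(L_j+\sum_{t\in E_j}h_tX_t\Big),\qquad\tilde\eta_j=N^{-1/2}\Big(\zeta_j+\sum_{t\in E_j}h_tZ_t\Big).
\]
Here $Nh_t$ is $\partial Q/\partial x_t$, evaluated at $X$ before the block of $t$ and at $Z$ after it. Both $\Xi_j$ and $(h_t)_{t\in E_j}$ are measurable with respect to the $\sigma$-field $\cH_j$ generated by $X$ on the blocks before $E_j$ and by the Gaussian vectors after $E_j$. We claim that
\begin{equation}\label{eq:h}
\max_tE(h_t^2\mid X)=O_p(\log^4N).
\end{equation}
Split $Nh_t$ into four parts, according to the position of $t$ in the quadruple. The following bounds are uniform in $t$.
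\begin{itemize}
\item The part with $t=t_4$ involves $X$ only. It is $O_p(N\log^2N)$ by Lemma~\ref{l4} and the first bound in Lemma~\ref{l5}.
\item The part with $t=t_3$ is linear in $Z$. The coefficient of $Z_u$ is a weighted sum of $X_{t_2}X_{t_2+t-u}$ over $t_2$, which is uniformly $O_p(N^{1/2}\log N)$ by Lemma~\ref{l4}. By \eqref{eq:gauss}, the second moment given $X$ is $O_p(N^2\log^2N)$.
\item In the part with $t=t_2$, the coefficient of $Z_{t_3}Z_{t_4}$ is a bounded multiple of $X_{t+t_3-t_4}$. The second moment given $X$ is at most $CN\sum_vX_v^2=O_p(N^2)$.
\item The part with $t=t_1$ involves $Z$ only and has $O(N^2)$ bounded coefficients. Its second moment is $O(N^2)$.
\end{itemize}
This proves \eqref{eq:h}.

Let $\cB_j$ be the event that $E(h_t^2\mid X)\le\log^6N$ for all $t\in E_1\cup\cdots\cup E_j$. These events decrease in $j$, $\cB_j$ depends only on $X$ on the blocks before $E_j$, and $\pr(\cB_J)\to1$. Write $E_{(j)}(\xi)=E\{\xi I(\cB_j)\}$. The sum $\sum_jI(\cB_j)(e^{\ii y\Psi_j}-e^{\ii y\Psi_{j-1}})$ telescopes to $e^{\ii y\Psi_{j^*}}-e^{\ii y\Psi_0}$ for a random $j^*$, which equals $J$ on $\cB_J$. So the modulus of the left side of \eqref{eq:lind} is at most
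\[
2\pr(\cB_J^c)+\sum_j\big|E_{(j)}\{e^{\ii y\Xi_j}(e^{\ii y\eta_j}-e^{\ii y\tilde\eta_j})\}\big| .
\]
For every $\epsilon>0$ and real $z$,
\[
|e^{\ii yz}-1-\ii yz+y^2z^2/2|\le C_y\min(z^2,|z|^3)\le C_y(\epsilon z^2+\epsilon^{2-s}|z|^s).
\]
Since $E(\tilde\eta_j\mid\cH_j)=0$, the sum over $j$ is at most $C_y(A_1+A_2+\epsilon A_3+\epsilon^{2-s}A_4)$, where
\begin{align*}
A_1&=\sum_jE_{(j)}|E(\eta_j\mid\cH_j)|,&A_2&=\sum_jE_{(j)}|E(\eta_j^2-\tilde\eta_j^2\mid\cH_j)|,\\
A_3&=\sum_jE_{(j)}(\eta_j^2+\tilde\eta_j^2),&A_4&=\sum_jE_{(j)}(|\eta_j|^s+|\tilde\eta_j|^s).
\end{align*}

For a function of $(X_t)_{t\in E_j}$, conditioning on $\cH_j$ is the same as conditioning on the earlier blocks of $X$, which are more than $q$ away. On $\cB_j$ we have $E(|h_t|\mid X)\le\log^3N$ and $E(|h_th_{t'}|\mid X)\le\log^6N$ for $t,t'\in E_j$. Apply \eqref{eq:cond} with $p=s$ to $L_j$ and $X_t$, and with $p=s/2$ to $L_j^2$, $L_jX_t$ and $X_tX_{t'}$. The unconditional means of the last three equal those of their Gaussian counterparts. By \eqref{eq:Lmom} and \eqref{eq:par2},
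\begin{align*}
A_1&\le CJN^{-1/2}\ell\,\alpha(q)^{1-1/s}\log^3N\le CN^{-\delta}\log^3N,\\
A_2&\le CJN^{-1}\ell^2\alpha(q)^{1-2/s}\log^6N\le CN^{-\delta}\log^6N .
\end{align*}
Next, $E(\tilde\eta_j^2\mid\cH_j)\le2N^{-1}\{E(L_j^2)+\Gamma\sum_{t\in E_j}h_t^2\}$, so
\[
A_3\le A_2+2\sum_jE_{(j)}(\tilde\eta_j^2)\le C\log^6N .
\]
For a polynomial of degree at most three in Gaussian variables, the $L^s$ norm is at most a constant $C_s$ times the $L^2$ norm \citep[Theorem~5.10]{Jan}. Thus $E(|h_t|^s\mid X)\le C\log^{3s}N$ on $\cB_j$ for $t\in E_j$. As $Z_t$ is independent of $\cH_j$, Minkowski's inequality gives
\[
A_4\le CJ(N^{-1/2}\ell\log^3N)^s\le CN^{-\delta}\log^{3s}N .
\]
Taking $\epsilon=(\log N)^{-7}$ proves \eqref{eq:lind}.

\medskip\noindent{\it Step {\rm5}: the Gaussian limit.}
Every subsequence has a further subsequence along which $r\to r_0$ and $\var(\cL_n)\to v_0$. We work along it. The variable $N^{-1/2}\sum_j\zeta_j$ is centred normal, and its variance tends to $v_0$ by Lemma~\ref{l2}. By \eqref{eq:gauss}, the variance of $N^{-3/2}Q(Z)$ is
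\[
\sum_{\bk\in\mathbb Z^4}\bigg\{\prod_{i=1}^4\gamma(k_i)\bigg\}N^{-3}\sum_\bt f^\circ(\bt)f^\circ(\bt+\bk)\,I(\text{$t_i$ and $t_i+k_i$ share a block for each $i$}).
\]
The sum over $\bt$ is at most $CN^3$ in modulus, and vanishes unless $k_1+k_4=k_2+k_3$. Fix such a $\bk$. The summand equals $f(\bt)^2$ except in three cases: some $t_i$ is within $|\bk|_\infty$ of $\cS$ or of an end of a half; some gap is at most $\ell+2|\bk|_\infty$; or $t_2-t_1$ or $t_3-t_1$ is within $2|\bk|_\infty$ of $K_0$. These cases account for $o(N^3)$ points in the support of $f$. Moreover,
\begin{align}
N^{-3}\sum_\bt f(\bt)^2&=2N^{-3}\sum_{\ell<a\le b}w(a,b)^2(N-a-b)_+\notag\\
&\to8\iint_{0<x<z}\{I(x\le r_0)+I(z\le r_0)\}^2(1-x-z)_+\dd x\dd z=2\psi(r_0).\label{eq:psi}
\end{align}
Indeed, by symmetry the integral is the sum of the integrals of $(1-x-z)_+$ over $[0,r_0]\times[0,1]$ and over $[0,r_0]^2$. These are $\{1-(1-r_0)^3\}/6$ and $\{1-2(1-r_0)^3+(1-2r_0)_+^3\}/6$. By dominated convergence, the variance of $N^{-3/2}Q(Z)$ tends to $2\psi(r_0)\Lambda$.

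We use the following form of the theorems of \citet{NP} and \citet{PT}; see \citet[Theorems 5.2.7 and 6.2.3]{NPbook}. Suppose that a sequence in the first Wiener chaos and a sequence in the fourth have convergent variances, and that the contractions of orders $1$, $2$ and $3$ of the symmetric kernel of the latter tend to zero in norm. Then the pair converges in law to independent centred normal variables with the limiting variances.

Express all our Gaussian variables as linear functions of a standard normal vector $\varepsilon$, with $Z=\mathsf A\varepsilon$. The operator norm of $\mathsf A$ is at most $\Gamma^{1/2}$. Each monomial of $Q(Z)$ has four independent factors. So $N^{-3/2}Q(Z)$ lies in the fourth chaos, with kernel $N^{-3/2}(\mathsf A^{\top})^{\otimes4}\tilde f$, where $\tilde f$ is the symmetrization of $f^\circ$.

For $i=1,2,3$, view $\tilde f$ as a matrix with $i$ row indices and $4-i$ column indices. Its entries are bounded, and on its support any three indices leave at most three choices for the fourth. Hence each row has $O(N^{3-i})$ nonzero entries and each column has $O(N^{i-1})$. By Schur's test its operator norm is $O(N)$. The corresponding matrix $\mathsf M$ of the kernel therefore has operator norm $O(N^{-1/2})$ and Frobenius norm $O(1)$. The contraction of order $i$ is $\mathsf M^\top\mathsf M$, whose Frobenius norm is $O(N^{-1/2})$. It follows that $\Psi_0$, and by \eqref{eq:lind} also $N^{1/2}D_n$, converges in law along the subsequence to $\mathcal N\{0,v_0+2\psi(r_0)\Lambda\}$. This variance is the limit of $V_n$.

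\medskip\noindent{\it Step {\rm6}: standardization.}
The quantity $B_n/(2N^{1/2})$ is the $L^2$ norm of $\cL_n$ after $\omega_{t,a}$ is replaced by
\[
2\,\mathrm{sgn}(t+a-N-1/2)\,I(a\le K_0,\ t\le2N-K_0).
\]
For each $a$, these bounded weights differ from $\omega_{t,a}$ by at most $4r$, apart from at most $2K_0$ values of $t$. By Lemma~\ref{l1},
\begin{equation}\label{eq:VB}
\big|\,\|\cL_n\|_2-B_n/(2N^{1/2})\big|\le Cr^{1/2}.
\end{equation}
The sequence $V_n$ is bounded by \eqref{eq:Lmom}. We have $\Lambda\ge\gamma(0)^4>0$, and by \eqref{eq:psi} the continuous function $\psi$ vanishes on $[0,1]$ only at zero. If $V_n\to0$ along a subsequence, then $r\to0$ along it, and $B_n^2/N\to0$ by \eqref{eq:VB}. This contradicts Condition~\ref{c3}.

Step 5 now shows that $N^{1/2}D_n/V_n^{1/2}\to\mathcal N(0,1)$ in law along the whole sequence. Since $\Phi$ is continuous, \eqref{eq:clt} follows. If $K_0=o(n)$, then $4NV_n/B_n^2\to1$ by \eqref{eq:VB}, which gives \eqref{eq:old}.\qed

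\subsection{Proofs of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition~\ref{p1}]
Here $\Lambda=1$, $\var(\cL_n)=vN^{-1}\sum_t\omega_{t,0}^2$ and $B_n^2=16v(2N-K_0)$. This gives the two limits and Condition~\ref{c3}. If $K_0\ne o(n)$, then $r\to r_0>0$ along a subsequence. The first limit is then at least $8v$ and the second is smaller than $8v$, so \eqref{eq:clt} excludes \eqref{eq:old}. The converse is part of Theorem~\ref{th1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
With $\chi=(s-2)/(2s-2)$ and $j\ge0$, put $\ell_j=2^{\lfloor j\chi\rfloor}$, $p_j=2^{-j}\ell_j$ and $a_j=2^{j/2}/\ell_j$. Cut $\{2^j+1,\ldots,2^{j+1}\}$ into $1/p_j$ intervals of length $\ell_j$. Attach to each an independent Bernoulli variable $\eta$ with mean $p_j$, and on that interval set $\sigma_t^2=1+a_j(\eta-p_j)$. This is nonnegative because $a_jp_j\le1$. Let $\sigma_1=1$ and $Y_t=\sigma_t\varepsilon_t$, with standard normal $\varepsilon_t$ independent of each other and of the Bernoulli variables.

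Then $\mu=0$ and $\gamma(k)=I(k=0)$. Condition~\ref{c1} holds because $a_j^sp_j=2^{j(s-2)/2}\ell_j^{1-s}\le2^{s-1}$. The $\sigma$-fields $\cF_1^t$ and $\cF_{t+\tau}^\infty$ are independent unless $t$ and $t+\tau$ lie in one interval. In that case $\ell_j>\tau$, and they are conditionally independent given its $\eta$. Two $[0,1]$-valued functions of $\eta$ have covariance at most $p_j$ in modulus, and $p_j\le\ell_j^{1-1/\chi}=\ell_j^{-s/(s-2)}$. Hence $\alpha(\tau)\le\tau^{-s/(s-2)}$.

As $K_0=0$, we have $V_n=B_n^2/(4N)$, so \eqref{eq:clt} and \eqref{eq:old} coincide. Conditioning on $(\sigma_t)$ gives $B_n^2\ge32\sum_tE(\sigma_t^4)\ge64N$, so Condition~\ref{c3} holds.

Now take $n=2N$ with $N=2^j$, and let $S_i=N^{-1/2}\sum_{t\in\cJ_i}(Y_t^2-1)$. These two variables are independent, and
\[
V_n/4=E(S_1^2)+E(S_2^2)\le N^{-1}\Big\{2\sum_tE(\sigma_t^4)+\sum_{i\le j}a_i^2\ell_i^2\Big\}\le C .
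\]
Since $\hat\gamma_i(0)=1+N^{-1/2}S_i+O_p(N^{-1})$, we have $N^{1/2}D_n=2(S_2-S_1)+o_p(1)$. Write $S_2=\Pi-1+S_2'$, where $\Pi$ is the sum of the Bernoulli variables of $\cJ_2$ and $S_2'=N^{-1/2}\sum_{t\in\cJ_2}\sigma_t^2(\varepsilon_t^2-1)$. For fixed $k$, as $j\to\infty$,
\[
\pr(\Pi=k)\to\frac1{e\,k!},\qquad E\{(S_2')^2\mid\Pi=k\}\le2+\frac{2k\ell_j(1+a_j)^2}N\to2 .
\]
By Chebyshev's inequality there is a constant $C_0$, not depending on $k$, such that
\[
\liminf_{j\to\infty}\pr(N^{1/2}D_n>2k-C_0)\ge\frac1{2e\,k!}.
\]
For large $k$ this exceeds the supremum over $j$ of $1-\Phi\{(2k-C_0)/V_n^{1/2}\}$, which is at most $e^{-ck^2}$ for some $c>0$. So the approximation fails.
\end{proof}

\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $e_a=\hat\gamma(a)-\gamma(a)$. Uniformly in $a<m$, we have $e_a=n^{-1}\sum_{t=1}^{n-a}U_{t,a}+O_p(N^{-1/2})$, because $a|\gamma(a)|\le C$ and the centring contributes at most $2|\bar X|n^{-1}\sum_{t=1}^n|X_t|+\bar X^2$. By Lemma~\ref{l1},
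\begin{equation}\label{eq:e}
\sum_{a<m}e_a^2=O_p(m/N),\qquad\sum_{a<m}|e_a|=O_p(mN^{-1/2})=o_p(1).
\end{equation}
As $\Lambda$ is a continuous function of $\gamma$ in the norm $\sum_k|\gamma(k)|$, it follows that $\hat\Lambda\to\Lambda$ in probability.

Define $L_j$ by \eqref{eq:Lj} for the intervals of length $m$, and write $|x|_*^2=N^{-1}\sum_jx_j^2$. By \eqref{eq:Lmom} and Lemma~\ref{l2}, it remains to show that $|\hat L-L|_*=o_p(1)$ and $|L|_*^2-E(|L|_*^2)=o_p(1)$.

Let $S_{j,a}=\sum_{t:\,t,t+a\in E_j}\omega_{t,a}U_{t,a}$. Then
\[
\hat L_j-L_j=\sum_{a<m}e_aS_{j,a}+\sum_{a<m}\hat\gamma(a)\sum_{t:\,t,t+a\in E_j}\omega_{t,a}\{\bar X^2-\bar X(X_t+X_{t+a})-e_a\}.
\]
Lemma~\ref{l1} gives $E(|S_{\cdot,a}|_*^2)\le C$. By \eqref{eq:e} and the Cauchy--Schwarz inequality, the first term has norm $|\cdot|_*$ of order $O_p(mN^{-1/2})$. In the second, $\sum_{a<m}|\hat\gamma(a)|=O_p(1)$. The terms with $\bar X$ therefore contribute $O_p\{(m/N)^{1/2}\}$ to the norm. Those with $e_a$ contribute at most $Cm^{1/2}\sum_{a<m}|\hat\gamma(a)e_a|=O_p(mN^{-1/2})$. Thus $|\hat L-L|_*=o_p(1)$.

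Next fix $A$ and $H$. Obtain $L_j^\flat$ from $L_j$ by keeping only the lags $a\le A$ and replacing $U_{t,a}$ by the centred version $U^\flat_{t,a}$ of $X_tX_{t+a}I(|X_tX_{t+a}|\le H)$. For $a\le A$, the covariances at distance $b$ of the sequence $U_{t,a}-U^\flat_{t,a}$ are at most $C_A\min\{H^{2-s},\theta(b)\}$ in modulus, by the inequalities of Cauchy--Schwarz and Davydov. Hence
\[
E(|L-L^\flat|_*^2)\le C\Big\{\sum_{a>A}|\gamma(a)|\Big\}^2+C_A\sum_{b\ge0}\min\{H^{2-s},\theta(b)\}.
\]
This can be made arbitrarily small, uniformly in $n$, by choosing $A$ and then $H$. Since $E(|L|_*^2)\le C$, it suffices to treat $L^\flat$. With constants now depending on $A$ and $H$, we have $|L_j^\flat|\le Cm$ and $E\{(L_j^\flat)^2\}\le Cm$, so $E\{(L_j^\flat)^4\}\le Cm^3$. Use this for equal or adjacent intervals, and Davydov's inequality for the other pairs. As $\beta>1$,
\[
\var(|L^\flat|_*^2)\le\frac C{Nm}\Big\{m^3+m^4\sum_{k\ge1}\alpha(km)\Big\}\le\frac{Cm^2}N\to0 .\qedhere
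\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Under $H_0$ the numerator of the ratio defining $\cT$ is $O_p(1)$. By Lemma~\ref{l1} the denominator tends in probability to $\gamma(0)-\gamma(2)$. This is positive, since otherwise $X_{t+2}=X_t$ almost surely for every $t$, which contradicts $0<\gamma(0)\le\Gamma<\infty$. So $\pr(\cT)\to1$, and (i) follows from Theorems \ref{th1} and \ref{th2}. Part (ii) holds because $T_n\ge\hat\gamma_2(0)^2$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Carlstein(1986)]{Car}
Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. {\sl The Annals of Statistics}, {\bf14}, 1171--1179.

\bibitem[Chang et al.(2022)]{CCY}
Chang, J., Cheng, G. \& Yao, Q. (2022). Testing for unit roots based on sample autocovariances. {\sl Biometrika}, {\bf109}, 543--550. arXiv:2006.07551.

\bibitem[Chen et al.(2026)]{CFZ}
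Chen, B., Fang, X. \& Zhang, Y. (2026). A joint functional central limit theorem for the $L^p$-norm profile of random Littlewood polynomials. arXiv:2611.34306.

\bibitem[Davydov(1968)]{Dav}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\sl Theory of Probability and Its Applications}, {\bf13}, 691--696.

\bibitem[Deo \& Chen(2000)]{DC}
Deo, R. S. \& Chen, W. W. (2000). On the integral of the squared periodogram. {\sl Stochastic Processes and their Applications}, {\bf85}, 159--176.

\bibitem[Dickey \& Fuller(1979)]{DF}
Dickey, D. A. \& Fuller, W. A. (1979). Distribution of the estimators for autoregressive time series with a unit root. {\sl Journal of the American Statistical Association}, {\bf74}, 427--431.

\bibitem[Doukhan et al.(1994)]{DMR}
Doukhan, P., Massart, P. \& Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf30}, 63--82.

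\bibitem[Freedman(1975)]{Fre}
Freedman, D. A. (1975). On tail probabilities for martingales. {\sl The Annals of Probability}, {\bf3}, 100--118.

\bibitem[Hong(1996)]{Hong}
Hong, Y. (1996). Consistent testing for serial correlation of unknown form. {\sl Econometrica}, {\bf64}, 837--864.

\bibitem[Ibragimov(1962)]{Ibr}
Ibragimov, I. A. (1962). Some limit theorems for stationary processes. {\sl Theory of Probability and Its Applications}, {\bf7}, 349--382.

\bibitem[Janson(1997)]{Jan}
Janson, S. (1997). {\sl Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Jedwab(2019)]{Jed}
Jedwab, J. (2019). The mean and variance of the reciprocal merit factor of four classes of binary sequences. arXiv:1911.11246.

\bibitem[Katz \& Ramirez(2023)]{KR}
Katz, D. J. \& Ramirez, M. E. (2023). Limiting moments of autocorrelation demerit factors of binary sequences. arXiv:2307.14566.

\bibitem[Kwiatkowski et al.(1992)]{KPSS}
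Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. \& Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. {\sl Journal of Econometrics}, {\bf54}, 159--178.

\bibitem[Mossel et al.(2010)]{MOO}
Mossel, E., O'Donnell, R. \& Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. {\sl Annals of Mathematics}, {\bf171}, 295--341.

\bibitem[Nourdin \& Peccati(2012)]{NPbook}
Nourdin, I. \& Peccati, G. (2012). {\sl Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[Nourdin et al.(2010)]{NPR}
Nourdin, I., Peccati, G. \& Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. {\sl The Annals of Probability}, {\bf38}, 1947--1985.

\bibitem[Nualart \& Peccati(2005)]{NP}
Nualart, D. \& Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. {\sl The Annals of Probability}, {\bf33}, 177--193.

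\bibitem[Peccati \& Tudor(2005)]{PT}
Peccati, G. \& Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. In {\sl S\'eminaire de Probabilit\'es XXXVIII}, 247--262. Springer.

\bibitem[Phillips \& Perron(1988)]{PP}
Phillips, P. C. B. \& Perron, P. (1988). Testing for a unit root in time series regression. {\sl Biometrika}, {\bf75}, 335--346.

\bibitem[Rio(2017)]{Rio}
Rio, E. (2017). {\sl Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

\bibitem[Rotar'(1979)]{Rot}
Rotar', V. I. (1979). Limit theorems for polylinear forms. {\sl Journal of Multivariate Analysis}, {\bf9}, 511--530.

\bibitem[Shao(2011)]{Shao}
Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. {\sl Econometric Theory}, {\bf27}, 312--343.

\bibitem[Xiao \& Wu(2011)]{XW}
Xiao, H. \& Wu, W. B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.

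\end{thebibliography}

\end{document}
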